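# A Short Proof of the Limit Theorems for the Kernel Fisher Discriminant Test of Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harchaoui, Bach and Moulines showed that the studentized kernel Fisher discriminant ratio is asymptotically normal when its regularization parameter vanishes slowly. We give a short, self-contained proof, valid under the null hypothesis and under local alternatives. It consists of second-moment bounds, one resolvent identity and one Taylor expansion. The same argument covers fixed regularization and needs fewer assumptions than the original.

## 1. Introduction

A test of homogeneity decides whether two samples come from the same distribution. We observe independent i.i.d. samples $\{X^{(1)}_i\}_{i\le n_1}$ and $\{X^{(2)}_i\}_{i\le n_2}$ in a space $\mathcal X$, with laws $\mathbb P_1$ and $\mathbb P_2$, and test $\mathbf H_0:\mathbb P_1=\mathbb P_2$ against $\mathbf H_A:\mathbb P_1\ne\mathbb P_2$.

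The maximum mean discrepancy (Gretton et al., 2012) compares the two sample means in a reproducing kernel Hilbert space (RKHS). Harchaoui, Bach and Moulines (2008), hereafter HBM, normalized this comparison by a regularized empirical covariance operator. Their main result is that the studentized statistic is asymptotically normal when the regularization vanishes slowly, under $\mathbf H_0$ (their Theorem 3) and under local alternatives (their Theorem 7). Related statistics were later studied for their minimax properties by Balasubramanian et al. (2021) and Hagrass et al. (2024), and for finite-sample calibration by Lacroix et al. (2026).

The usual route to such a normal limit separates the diagonal of a quadratic form and applies a martingale central limit theorem to the rest (Hall, 1984; de Jong, 1987; Peng and Schick, 2018). HBM take this route, as do Sang et al. (2026) for a related regression statistic. A second route compares the summands with Gaussian ones. It goes back to Lindeberg (1922) and is classical for balls in Hilbert space (see Kuelbs and Kurtz, 1974). The closest results of this kind are those of Xu et al. (2014) for squared norms of high-dimensional means and of Huang et al. (2023) for U-statistics.

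We follow Lindeberg and use a test function with compact support. Its composition with the statistic then vanishes outside a ball, so its third derivative has a deterministic bound. Under the assumptions of HBM this crude bound suffices, and the quadratic form never has to be expanded. The estimated covariance is handled by one identity after whitening, a normalization familiar from kernel ridge regression (Caponnetto and De Vito, 2007).

Sections 2 and 3 define the statistic, and Section 4 states the results. Section 5 compares them with earlier work, and Section 6 concludes. The limit theorems are proved in Sections 7–9 and consistency in Section 10. An appendix, which the rest of the paper does not use, weakens the assumptions further.

## 2. Kernel means and covariances

### 2.1 Assumptions on the kernel

Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable kernel $k$. We use two assumptions, the second only for consistency.

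**(A1)** $\kappa:=\sup_{x,y}k(x,y)<\infty$.

**(A2)** $\mathcal H$ is dense in $L^2(\mathbb P)$ for every probability $\mathbb P$ on $\mathcal X$.

### 2.2 Mean elements and covariance operators

We write $\mathbb Pg=\int g\,d\mathbb P$ and $(v\otimes w)f=\langle w,f\rangle v$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. For $u=1,2$, put
$$
\mu_u=\int k(x,\cdot)\,\mathbb P_u(dx),\qquad
\Sigma_u=\int (k(x,\cdot)-\mu_u)\otimes(k(x,\cdot)-\mu_u)\,\mathbb P_u(dx).
$$
Replacing $\mathbb P_u$ by the empirical measure $\hat{\mathbb P}_u$ of sample $u$ defines $\hat\mu_u$ and $\hat\Sigma_u$. Under (A1), all these covariance operators are nonnegative and have trace at most $\kappa$.

The law $\mathbb P_1$ is fixed throughout. Let $\{e_p\}$ be an orthonormal basis of $\mathcal H$ with $\Sigma_1e_p=\lambda_pe_p$.

## 3. The KFDA test statistic

Let $n=n_1+n_2$ and $\hat\Sigma_W=(n_1\hat\Sigma_1+n_2\hat\Sigma_2)/n$. Given $\gamma_n>0$, set
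$$
\hat Q=\frac{n_1n_2}{n}\big\|(\hat\Sigma_W+\gamma_nI)^{-1/2}(\hat\mu_2-\hat\mu_1)\big\|^2,
\qquad \hat A=\hat\Sigma_W(\hat\Sigma_W+\gamma_nI)^{-1}.
$$
The kernel Fisher discriminant analysis (KFDA) statistic of HBM is
$$
\hat T_n=\frac{\hat Q-\hat d_1}{\sqrt2\,\hat d_2},\qquad \hat d_1=\operatorname{Tr}\hat A,\qquad \hat d_2=\|\hat A\|_{\rm HS}.
$$
If $\hat d_2=0$ we set $\hat T_n=+\infty$. In Theorems 1 and 3 this event has vanishing probability.

The population quantities, which depend on $n$ through $\gamma_n$, are
$$
a_p=\frac{\lambda_p}{\lambda_p+\gamma_n},\qquad d_1=\sum_pa_p,\qquad d_2=\Big(\sum_pa_p^2\Big)^{1/2}.
$$
Wherever we divide by $d_2$, it is understood that $\Sigma_1\neq0$. The speed at which $\gamma_n$ may vanish is governed by
$$
r_n=\frac{d_1}{d_2\,\gamma_n\sqrt n}.
$$
The spectral assumptions are as follows.

**(B1)** $\sum_p\lambda_p^{1/2}<\infty$.

**(B2)** Infinitely many $\lambda_p$ are positive.

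## 4. Main results

We assume that $n_u/n\to\rho_u>0$ for $u=1,2$. The variables $Z_p$ are independent and standard normal.

### 4.1 Limiting distribution under the null hypothesis

**Theorem 1** (HBM, Theorems 1 and 3). *Assume (A1), (B1) and $\mathbb P_2=\mathbb P_1$.*

*(a) If $\gamma_n$ is constant, then $\hat T_n\xrightarrow{\mathcal D}(\sqrt2\,d_2)^{-1}\sum_pa_p(Z_p^2-1)$.*

*(b) If (B2) holds and $\gamma_n+r_n\to0$, then $\hat T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

### 4.2 Behavior under fixed alternatives

**Theorem 2** (HBM, Theorem 5). *Assume (A1) and (A2), and let $\mathbb P_2\neq\mathbb P_1$ be fixed. If $\gamma_n$ is bounded and $n\gamma_n\to\infty$, then $\hat T_n\to+\infty$ in probability.*

Since $d_1\ge d_2$, this covers both regularization schemes of Theorem 1.

### 4.3 Limiting distribution under local alternatives

Now let $\mathbb P_2$ depend on $n$, subject to the following condition.

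**(C)** $\mathbb P_2\ll\mathbb P_1$, and $\eta_n=\|d\mathbb P_2/d\mathbb P_1-1\|_{L^2(\mathbb P_1)}$ satisfies $n\eta_n^2=O(d_2)$.

Define
$$
s_n=\sqrt{\frac{n_1n_2}{n}}\,(\Sigma_1+\gamma_nI)^{-1/2}(\mu_2-\mu_1),\qquad
T_n^*=\frac1{\sqrt2\,d_2}\sum_p\Big\{\big(a_p^{1/2}Z_p+\langle s_n,e_p\rangle\big)^2-a_p\Big\}.
$$

**Theorem 3** (HBM, Theorems 6 and 7; see Section 5.1). *Assume (A1), (B1) and (C).*

*(a) If $\gamma_n$ is constant, then $\mathbb Ef(\hat T_n)-\mathbb Ef(T_n^*)\to0$ for every bounded continuous $f$.*

*(b) Suppose that (B2) holds, that $\gamma_n+r_n\to0$, and that*
$$
\Delta=\lim_{n\to\infty}\frac{n\,\|(\Sigma_1+\gamma_nI)^{-1/2}(\mu_2-\mu_1)\|^2}{d_2}
$$
*exists. Then $\hat T_n\xrightarrow{\mathcal D}\mathcal N(\rho_1\rho_2\Delta/\sqrt2,\,1)$.*

Theorem 1 is the case $\eta_n=0$ of Theorem 3.

## 5. Discussion

### 5.1 Comparison with the original statements

The hypotheses above are implied by those of HBM. They also impose (B1) and (B2) on $\Sigma_2$, and their Theorem 7 requires $d_1\eta_n/d_2\to0$. We assume neither.

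Two formulas differ from the printed ones, which contain slips of normalization.

- Their Theorem 7 gives the mean as $\rho_1\rho_2\Delta$. This omits the factor $\sqrt2$ in the denominator of $\hat T_n$. Their own decomposition of the statistic also yields $\rho_1\rho_2\Delta/\sqrt2$.
- Their Theorem 6 has summands $a_p\{(Z_p+\langle s_n,e_p\rangle)^2-1\}$, in which the shift is regularized twice. Its limit also depends on $n$, so we state it as an approximation.

Our proof also closes a gap in the case of local alternatives. Lemma 11 of HBM bounds $\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{\rm HS}$ by $2\eta_n$, but this norm can be infinite. To see this, let $\mathbb P_1$ be uniform on $\mathbb R/\mathbb Z$ and take
$$
k(x,y)=1+2\sum_{p\ge1}p^{-4}\cos 2\pi p(x-y),\qquad c_p(x)=\sqrt2\cos2\pi px,\qquad \frac{d\mathbb P_2}{d\mathbb P_1}=1+\eta c_1,
$$
with $0<\eta\le1/2$. The $c_p$ are eigenfunctions of $\Sigma_1$. The operator in question has the matrix entry $\operatorname{Cov}_{\mathbb P_2}(c_p,c_{p+1})=\eta/\sqrt2$ for every $p\geq1$, so it is not Hilbert–Schmidt. Lemma 4 below provides a regularized substitute.

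### 5.2 Comparison with earlier proofs

We know of no proof of Theorems 1(b) and 3(b) other than that of HBM. The steps correspond as follows.

| Step | HBM | Here |
|---|---|---|
| Covariance error | Trace-norm bound, summed over eigenvectors | Variance of an average |
| Replacing $\hat\Sigma_W,\hat d_1,\hat d_2$ | Separate estimates, with Neumann series and multi-index trace expansions | Identity (3) |
| Vanishing $\gamma_n$ | Diagonal, linear and martingale terms; variance of the conditional variance; Doob's inequality; martingale limit theorem | One Taylor expansion |
| Constant $\gamma_n$ | A second proof, by truncation and Rosenthal's inequality | The same expansion |

The general Gaussian approximations do not shorten this. Theorem 2.2 of Xu et al. (2014) treats centered vectors in $\mathbb R^p$ with a common covariance, and its error bound involves several moments of diagonal and off-diagonal terms. Theorem 2 of Huang et al. (2023) treats the off-diagonal part, by spectral truncation, Lindeberg's method and an anti-concentration inequality. Both give rates in Kolmogorov distance, which we do not. Either would need adapting to the present setting and would then replace only Proposition 6, whose proof uses no moment of any partial sum.

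## 6. Conclusion

After whitening, the KFDA statistic is close to a normalized squared norm of a sum of bounded independent vectors. Those vectors can be replaced by Gaussian ones. Both approximations cost $O(r_n)$, the quantity that HBM assume to vanish, and all four limit laws follow from the Gaussian expression.

## 7. A preliminary result

In Sections 7–9 we assume (A1), (C), that $\gamma_n$ is bounded, and that $r_n\to0$. These hold in every case of Theorems 1 and 3. We drop the index $n$ from $\gamma,\eta,r,s$, and write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$. Put
$$
R=(\Sigma_1+\gamma I)^{-1/2},\qquad \xi_u(x)=R\,(k(x,\cdot)-\mu_u),\qquad L=\frac{4\kappa}\gamma,\qquad \varepsilon=\frac L{\sqrt n}.
$$
Then $\|\xi_u\|^2\le L$. Under $\mathbb P_u$, the vector $\xi_u$ is centered with covariance $A_u=R\Sigma_uR$. The operator $A:=A_1=I-\gamma R^2$ has eigenvalues $a_p$, so
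$$
0\preceq A\preceq I,\qquad \operatorname{Tr}A=d_1,\qquad \|A\|_{\rm HS}=d_2 .
$$
Because $\Sigma_1\ne0$ and $\gamma$ is bounded, $d_2$ is bounded away from zero. We therefore have
$$
1\lesssim d_2\le d_1\le L,\qquad \eta^2\lesssim d_2/n,\qquad \varepsilon\le\varepsilon d_1/d_2\lesssim r\to0. \tag{1}
$$
These relations are used freely below. We measure a trace-class operator $B$ by the norm
$$
\nu(B)=\|B\|_{\rm HS}+|\operatorname{Tr}B|/d_2 .
$$

**Lemma 4.** *Let $D=R(\hat\Sigma_W-\Sigma_1)R$. Then*
$$
\|s\|^2\lesssim d_2,\qquad \nu(A_2-A)\lesssim\varepsilon,\qquad \mathbb E\,\nu(D)\lesssim\varepsilon .
$$
*In particular, $\operatorname{Tr}A_2\lesssim d_1$.*

*Proof.* Let $m=(\mathbb P_2-\mathbb P_1)\xi_1$ and $M=(\mathbb P_2-\mathbb P_1)(\xi_1\otimes\xi_1)$. Then $s=\sqrt{n_1n_2/n}\,m$ and $A_2-A=M-m\otimes m$.

The Cauchy–Schwarz inequality gives $|(\mathbb P_2-\mathbb P_1)g|^2\le\eta^2\,\mathbb P_1g^2$. Taking for $g$ the functions $\langle m,\xi_1\rangle$, $\langle\xi_1,M\xi_1\rangle$ and $\|\xi_1\|^2$ yields
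$$
\|m\|^4\le\eta^2\|m\|^2,\qquad
\|M\|_{\rm HS}^4\le\eta^2L\operatorname{Tr}(MAM)\le\eta^2L\|M\|_{\rm HS}^2,\qquad
|\operatorname{Tr}M|\le\eta L .
$$
Hence $\|s\|^2\le n\eta^2\lesssim d_2$, and $\nu(A_2-A)\lesssim\eta\sqrt L+\eta L/d_2+\eta^2\lesssim\varepsilon$.

Next,
$$
R\hat\Sigma_uR-A_u=(\hat{\mathbb P}_u-\mathbb P_u)(\xi_u\otimes\xi_u)-(\hat{\mathbb P}_u\xi_u)\otimes(\hat{\mathbb P}_u\xi_u).
$$
For $g$ with values in a Hilbert space, independence gives $\mathbb E\|(\hat{\mathbb P}_u-\mathbb P_u)g\|^2\le\mathbb P_u\|g\|^2/n_u$. Apply this to $\xi_u\otimes\xi_u$ in Hilbert–Schmidt norm, to its trace $\|\xi_u\|^2$, and to $\xi_u$. We get
$$
\mathbb E\,\nu(R\hat\Sigma_uR-A_u)\lesssim L/\sqrt n+L/n\lesssim\varepsilon .
$$
Since $D$ is a convex combination of the two operators $R\hat\Sigma_uR-A$, the triangle inequality finishes the proof. ∎

## 8. Approximation of the test statistic

List the $n$ vectors $\xi_u(X_j^{(u)})$ as $Y_1,\dots,Y_n$. Put $w_i=(-1)^un_u^{-1}\sqrt{n_1n_2/n}$ when $Y_i$ comes from sample $u$. The $Y_i$ are independent and centered, and
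$$
S:=\sqrt{\frac{n_1n_2}n}\,R(\hat\mu_2-\hat\mu_1)=s+\sum_iw_iY_i,\qquad \sum_iw_i^2=1,\qquad \max_i|w_i|\lesssim n^{-1/2}. \tag{2}
$$
For $x\in\mathcal H$, define
$$
q(x)=\frac{\|x\|^2-d_1}{\sqrt2\,d_2}.
$$

**Proposition 5.** $\hat T_n=q(S)+O_P(r)$.

*Proof.* We have $R(\hat\Sigma_W+\gamma I)R=I+D$. Inverting gives
$$
(\hat\Sigma_W+\gamma I)^{-1}=R(I-K)R,\qquad\text{where } K=D(I+D)^{-1}=D-DK. \tag{3}
$$
By Lemma 4, $\|D\|_{\rm HS}\le1/2$ with probability tending to one. On that event, $\|K\|_{\rm HS}\le2\|D\|_{\rm HS}$ and $|\operatorname{Tr}K|\le|\operatorname{Tr}D|+2\|D\|_{\rm HS}^2$. Thus $\nu(K)=O_P(\varepsilon)$.

By (3), $\hat Q=\|S\|^2-\langle S,KS\rangle$ and $\hat A=I-\gamma(\hat\Sigma_W+\gamma I)^{-1}=A+\gamma RKR$. Since $\gamma R^2=I-A\preceq I$, it follows that
$$
\big|\hat Q-\|S\|^2\big|\le\nu(K)\|S\|^2,\qquad
|\hat d_1-d_1|=|\operatorname{Tr}K-\operatorname{Tr}(AK)|\le d_2\,\nu(K),\qquad
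|\hat d_2-d_2|\le\nu(K).
$$
Finally, (2) and Lemma 4 give $\mathbb E\|S\|^2\le\|s\|^2+\max_u\operatorname{Tr}A_u\lesssim d_1$. Hence $q(S)=O_P(d_1/d_2)$, and
$$
\hat T_n=\{1+O_P(\varepsilon)\}\{q(S)+O_P(\varepsilon d_1/d_2)\}=q(S)+O_P(r).\qquad ∎
$$

## 9. Proof of Theorems 1 and 3

Let $G=\sum_pa_p^{1/2}Z_pe_p$. This is a centered Gaussian vector with covariance $A$, and $T_n^*=q(s+G)$.

**Proposition 6.** *Assume (B1). If $f\in C^3(\mathbb R)$ has compact support, then*
$$
|\mathbb Ef(q(S))-\mathbb Ef(q(s+G))|\lesssim r,
$$
*with a constant that may depend on $f$.*

*Proof.* Let $F=f\circ q$. Its second and third derivatives at $x$ in the direction $y$ are
$$
\partial_y^2F(x)=\sqrt2\,f'\,\frac{\|y\|^2}{d_2}+2f''\,\frac{\langle x,y\rangle^2}{d_2^2},\qquad
\partial_y^3F(x)=6f''\,\frac{\langle x,y\rangle\|y\|^2}{d_2^2}+2\sqrt2\,f'''\,\frac{\langle x,y\rangle^3}{d_2^3}, \tag{4}
$$
where the derivatives of $f$ are evaluated at $q(x)$. As $f$ has compact support and $d_2\le d_1$, these derivatives vanish unless $\|x\|^2\lesssim d_1$. Hölder's inequality, applied to $a_p=(a_p^2)^{1/3}(a_p^{1/2})^{2/3}$, and (B1) give
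$$
d_1^{3/2}\le d_2\sum_pa_p^{1/2}\le d_2\,\gamma^{-1/2}\sum_p\lambda_p^{1/2}\lesssim d_2\sqrt L .
$$
Therefore, for all $x,y\in\mathcal H$,
$$
|\partial_y^3F(x)|\lesssim d_1^{3/2}d_2^{-3}\|y\|^3\lesssim\sqrt L\,d_2^{-2}\|y\|^3. \tag{5}
$$

Fix $x\in\mathcal H$ and an index $i$ from sample $u$. Expand $\mathbb EF(x+w_iY_i)$ and $\mathbb EF(x+w_iG)$ to second order around $x$.

- The terms of orders zero and one agree, because $Y_i$ and $G$ are centered.
- By (4) and Lemma 4, the terms of order two differ by at most a constant times
$$
w_i^2\Big(\frac{|\operatorname{Tr}(A_u-A)|}{d_2}+\frac{d_1\|A_u-A\|_{\rm HS}}{d_2^2}\Big)\lesssim w_i^2\,r .
$$
- We have $\mathbb E\|Y_i\|^3\le\sqrt L\operatorname{Tr}A_u\lesssim\sqrt L\,d_1$. Since $\mathbb E\|G\|^4=d_1^2+2d_2^2$, we also have $\mathbb E\|G\|^3\lesssim d_1^{3/2}\le\sqrt L\,d_1$. By (5), both remainders are at most a constant times
$$
|w_i|^3Ld_1/d_2^2\lesssim w_i^2\,\varepsilon d_1/d_2^2\lesssim w_i^2\,r .
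$$

Thus, uniformly in $x$ and $i$,
$$
|\mathbb EF(x+w_iY_i)-\mathbb EF(x+w_iG)|\lesssim w_i^2\,r. \tag{6}
$$

Let $G_1,\dots,G_n$ be independent copies of $G$, independent of the data. In (2), replace the $Y_i$ by the $G_i$ one at a time. At step $i$, condition on the other summands and apply (6). Since $\sum_iw_i^2=1$, the total change in $\mathbb EF$ is $O(r)$, and the final vector $s+\sum_iw_iG_i$ has the law of $s+G$. ∎

*Proof of Theorem 3, and hence of Theorem 1.* A compactly supported $C^3$ function $f$ is bounded and Lipschitz, so Propositions 5 and 6 give
$$
\mathbb Ef(\hat T_n)-\mathbb Ef(T_n^*)\to0 .
$$
Such functions determine weak convergence to a probability law on $\mathbb R$. So whenever $T_n^*$ converges in distribution along a subsequence, $\hat T_n$ has the same limit along it.

(a) Here $d_1$, $d_2$ and the law of $G$ are fixed, and $\|s\|$ is bounded. Hence $T_n^*$ is tight. Every subsequence therefore has a further one along which $T_n^*$ and $\hat T_n$ have a common limit, which proves the claim.

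(b) By (B2) and $\gamma\to0$, infinitely many $a_p$ tend to one, so $d_2\to\infty$. With $b_p=a_p/d_2$,
$$
T_n^*=\frac{\|s\|^2}{\sqrt2\,d_2}+\frac{\sqrt2\,\langle s,G\rangle}{d_2}+\sum_pb_p\,\frac{Z_p^2-1}{\sqrt2}.
$$
The first term tends to $\rho_1\rho_2\Delta/\sqrt2$. The second is centered, with variance at most $2\|s\|^2/d_2^2\lesssim1/d_2\to0$. In the third, $\sum_pb_p^2=1$ and $\max_pb_p\le1/d_2\to0$. For fixed $t$ and large $n$, its characteristic function is therefore
$$
\prod_p\exp\{-t^2b_p^2/2+O(b_p^3)\}=\exp\{-t^2/2+O(1/d_2)\}.
$$
Thus $T_n^*$, and with it $\hat T_n$, converges in distribution to $\mathcal N(\rho_1\rho_2\Delta/\sqrt2,1)$. ∎

## 10. Proof of Theorem 2

Let $\bar{\mathbb P}=(\mathbb P_1+\mathbb P_2)/2$. The density $g=d(\mathbb P_2-\mathbb P_1)/d\bar{\mathbb P}$ is bounded and nonzero, and $\langle\mu_2-\mu_1,f\rangle=\bar{\mathbb P}(fg)$ for $f\in\mathcal H$. So (A2) forces $\mu_2\ne\mu_1$.

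Since $\mathbb E\|\hat\mu_u-\mu_u\|^2\le\kappa/n_u$, there is $c>0$ such that, with probability tending to one,
$$
\hat Q\ge\frac{n_1n_2}n\,\frac{\|\hat\mu_2-\hat\mu_1\|^2}{\kappa+\gamma_n}\ge cn .
$$
Also $\hat d_2\le\hat d_1\le\kappa/\gamma_n$. On the same event and for large $n$, we obtain $\hat T_n\ge(cn\gamma_n/\kappa-1)/\sqrt2$, which tends to infinity. ∎

## Appendix A. Weaker assumptions

Assumption (B1) was used only in (5). A slightly finer bound on the remainder removes it and allows smaller $\gamma_n$.

**Proposition 7.** *Theorems 1 and 3 remain true without (B1), and with $r_n$ replaced by*
$$
r_n'=\frac{d_1^{3/2}}{d_2\sqrt{n\gamma_n}}\le\sqrt\kappa\,r_n .
$$

For example, let $\lambda_p\asymp p^{-\beta}$, so that $d_1\asymp d_2^2\asymp\gamma_n^{-1/\beta}$. The original conditions require $\beta>2$ and $\gamma_n\gg n^{-\beta/(2\beta+1)}$. The new ones require $\beta>1$ and $\gamma_n\gg n^{-\beta/(\beta+2)}$.

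*Proof.* Redefine $\varepsilon=\sqrt{Ld_1/n}$ and $r=r_n'$. Then (1) still holds, and $L/n\lesssim\varepsilon^2$.

In Lemma 4, bound $\mathbb P_u\|\xi_u\|^4$ by $L\operatorname{Tr}A_u$ instead of $L^2$. This gives $|\operatorname{Tr}M|\le\eta\sqrt{Ld_1}$, hence $\nu(A_2-A)\lesssim\varepsilon$ and $\operatorname{Tr}A_2\lesssim d_1$. It then gives $\mathbb E\,\nu(D)\lesssim\varepsilon$. So the lemma holds with the new $\varepsilon$, and only the Taylor remainders in Proposition 6 need another argument.

Let $\mathcal B$ be a closed ball centered at zero, of radius $O(\sqrt{d_1})$, outside which $F$ vanishes. Let $x_0$ be the point of $\mathcal B$ nearest to $x$. If $z=x+\theta w_iy\in\mathcal B$ with $0\le\theta\le1$, then $\|z-x_0\|\le2\|z-x\|\le2|w_i|\,\|y\|$. By (4), for every $\theta\in[0,1]$,
$$
|\partial_y^3F(x+\theta w_iy)|\lesssim d_2^{-2}\Big(d_1^{1/2}\|y\|^3+|\langle x_0,y\rangle|^3+n^{-3/2}\|y\|^6\Big).
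$$
For both $y=Y_i$ and $y=G$,
$$
\mathbb E\|y\|^3\lesssim\sqrt L\,d_1,\qquad \mathbb E|\langle x_0,y\rangle|^3\lesssim\sqrt L\,d_1^{3/2},\qquad \mathbb E\|y\|^6\lesssim L^2d_1 .
$$
For $Y_i$, these follow from $\|Y_i\|^2\le L$, $\operatorname{Tr}A_u\lesssim d_1$ and $\|A_u\|\lesssim1$. For $G$, the variable $\langle x_0,G\rangle$ is normal with variance at most $\|x_0\|^2$, and Minkowski's inequality gives $\mathbb E\|G\|^6\le15d_1^3$.

Since $L\lesssim n$, each remainder is at most a constant times $|w_i|^3\sqrt L\,d_1^{3/2}/d_2^2\lesssim w_i^2r$. This proves (6), and the rest of the proof is unchanged. ∎

## References

K. Balasubramanian, T. Li and M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. *J. Mach. Learn. Res.*, 22, 2021.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

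P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields*, 75:261–277, 1987.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13:723–773, 2012.

O. Hagrass, B. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.*, 52, 2024.

P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, 14:1–16, 1984.

Z. Harchaoui, F. Bach and É. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. arXiv:0804.1026, 2008.

K. H. Huang, X. Liu, A. Duncan and A. Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686, 2023.

J. Kuelbs and T. Kurtz. Berry–Esseen estimates in Hilbert space and an application to the law of the iterated logarithm. *Ann. Probab.*, 2:387–407, 1974.

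P. Lacroix, B. Michel, F. Picard and V. Rivoirard. Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153, 2026.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15:211–225, 1922.

H. Peng and A. Schick. Asymptotic normality of quadratic forms with random vectors of increasing dimension. *J. Multivariate Anal.*, 164:22–39, 2018.

S. Sang, S.-B. Lin and X. Zhu. Spectral regularization for regression specification testing. arXiv:2611.41238, 2026.

M. Xu, D. Zhang and W. B. Wu. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244, 2014.
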